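\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{On Unbiased Low-Rank Approximation of Semidefinite Matrices\\ with the Fewest Matrix-Vector Products}
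\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many matrix-vector products with a positive semidefinite $P\in\C^{n\times n}$ are needed to sample a matrix $Q$ such that $\E[Q]=P$, $\rank(Q)\le r$, and $\E\|P-Q\|_F^2$ is within a constant factor of its minimum. The answer is $\Theta(n^{1/3}r^{2/3})$ for all $r\le n/\mathsf{polylog}(n)$. Our algorithm is exactly unbiased and reaches any factor $1+\varepsilon$. With a smaller budget of $q\gtrsim\max(r,n^{1/3})$ products, the best possible factor is $\Theta(r\sqrt n/q^{3/2})$. The same methods show that without positivity the cost rises to $\Theta(\sqrt{nr})$. None of these bounds loses a logarithm. The lower bounds hold for all adaptive algorithms, and are proven by hiding a Haar unitary matrix among decoy eigenvalues.
\end{abstract}

\section{Introduction}
Let $P$ be a complex $n$ by $n$ matrix that we can access only through the products $x\mapsto Px$ and $x\mapsto P^*x$. We want a random matrix $Q$ that always has rank at most $r$ and satisfies $\E[Q]=P$. Write $\opt(P)$ for the least value of the distortion
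\begin{equation}\label{eq:frob}
\E\|P-Q\|_F^2
\end{equation}
over all such $Q$. A \emph{sampler} for a class of matrices is a randomized adaptive algorithm that halts almost surely and returns such a $Q$ for every $P$ in the class. It is \emph{$\rho$-optimal} if \eqref{eq:frob} is at most $\rho\cdot\opt(P)$ for every $P$ in the class. The sampler is given no information about the norm or spectrum of $P$. Arithmetic is exact, and only products are counted. In this paper we find the number of products that a near-optimal sampler needs.

The value of $\opt(P)$ was found by Benzing et al.\ \cite{benzing}. Barnes, Cameron and Howard \cite{barnes} showed that it is attained by keeping the heavy singular components of $P$ and sampling the others with probabilities proportional to their singular values. An independent proof appears in \cite{bakong}. As noted in \cite{barnes}, the expensive step is the singular value decomposition. Every component can be sampled, so all of them are computed, at a cost of $n$ products. If bias is allowed, $O(r)$ products already come within a constant factor of the best rank-$r$ error \cite{hmt}; see \cite{zhang} for recent work on that problem. Our main contribution is the corresponding answer when bias is not allowed.

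\begin{theorem}\label{thm:main}
Let $q_*=n^{1/3}r^{2/3}$ for the class of positive semidefinite matrices, and let $q_*=n^{1/2}r^{1/2}$ for the class of all matrices.
\begin{enumerate}
\item[(i)] For $1\le r\le n$ and $0<\varepsilon\le1$, there is a $(1+\varepsilon)$-optimal sampler that never makes more than $O(\varepsilon^{-3/2}q_*)$ products.
\item[(ii)] For $\rho\ge1$, $n\ge n_0(\rho)$ and $1\le r\le n/\log^{14}n$, every $\rho$-optimal sampler makes $\Omega(\rho^{-3}q_*)$ products in expectation on some input in the class.
\end{enumerate}
\end{theorem}

We have not optimized the powers of $\varepsilon$ and $\rho$. For semidefinite matrices and a fixed budget, however, the dependence on $\rho$ can also be determined.

\begin{theorem}\label{thm:tradeoff}
There are absolute constants $C,n_0$ such that the following holds for $n\ge n_0$ and $C\max(r,n^{1/3})\le q\le n/\log^9n$. Among samplers for positive semidefinite matrices that make at most $q$ products, the best achievable $\rho$ is $\Theta(1+r\sqrt n/q^{3/2})$.
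\end{theorem}

As an example, let $r=1$ and let $P$ be semidefinite with eigenvalues $1,\frac12,\ldots,\frac1n$, so that $\opt(P)\sim\log^2n$. For a standard complex Gaussian vector $g$, both
$$Q=Pgg^*\qquad\text{and}\qquad Q'=P^{1/2}gg^*P^{1/2}$$
are unbiased and have rank one. The first costs one product and has distortion of order $n$. The second has distortion $(\tr P)^2\sim\log^2n$, but it needs a square root. If we first remove the top $h$ eigenvalues, the rest lie in $[1/n,1/h]$, where a polynomial of degree about $\sqrt{n/h}$ is a good enough square root. The total $h+\sqrt{n/h}$ is smallest at $h\approx n^{1/3}$. Theorem \ref{thm:main} says that this cost can be achieved for every semidefinite matrix, and that in the worst case nothing does better.

The lower bound is the harder half, and the two standard methods do not give it directly. The hidden random matrix method \cite{braverman,dem} uses Wishart, Gaussian or Haar matrices, whose unexplored part has a known law. For those matrices our problem is easy. The reduction to block Krylov methods \cite{chewi,dem} allows any spectrum, but needs the dimension to be a large power of the number $q$ of products. For instance, the bound for spectral sums in \cite{dem} assumes $n\gtrsim q^6$, whereas we have $n\lesssim q^3$ and $q$ may be nearly $n$. We combine a small Haar unitary matrix with many independent decoy eigenvalues. The decoys give the spectrum the shape we need. Since an algorithm cannot tell which eigenvalues are decoys, they inherit the hardness of the Haar matrix. The conditional Haar property that we start from was used for matrix-vector lower bounds in \cite{dem}. Superposing determinantal and independent points is an idea from volume-rescaled sampling \cite{dwh}.

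Earlier unbiased methods either use a full decomposition of $P$ \cite{atomo,benzing,barnes,bakong,liu}, or are cheap but come with no guarantee relative to $\opt(P)$. The second group includes the random sketches of \cite{uoro,powersgd} and the leave-one-out randomized SVD of \cite[Section 16.6]{epperly}. Our algorithm borrows deflation followed by random probing from Hutch++ \cite{hutch}, and the balancing of two factors from \cite{uoro}. Deflation has also been combined with polynomial approximation to estimate spectral densities \cite{bhattacharjee}.

Throughout, $\|\cdot\|$ is the operator or Euclidean norm, $\|\cdot\|_*$ is the nuclear norm, and $\Pi_{\cV}$ is the orthogonal projection onto $\cV$. Inner products are linear in the second argument. Gaussian matrices are complex with independent centered entries, of variance one unless stated otherwise. The symbols $\lesssim$, $\asymp$, $O$ and $C$ hide or denote absolute constants. We treat the two classes together by setting
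$$\gamma=2\ \text{ for positive semidefinite matrices},\qquad \gamma=1\ \text{ for all matrices},$$
so that $q_*=(nr^\gamma)^{1/(\gamma+1)}$. In neither case is $Q$ required to be Hermitian.

\section{The Sampling Procedure}\label{sec:upper}
We will build an unbiased estimate $R$ of $P$ that has moderate rank and is known in factored form, and then apply the procedure of \cite{barnes} to $R$. The result $Q$ is unbiased, has rank at most $r$, and satisfies
\begin{equation}\label{eq:split}
\E\|P-Q\|_F^2=\E\|P-R\|_F^2+\E[\opt(R)] \; .
\end{equation}
So we first need to know when $\opt(R)$ is close to $\opt(P)$. Let $d_1\ge d_2\ge\cdots$ be the singular values of $P$, and put
$$\tau_j(P)=\sum_{i>j}d_i,\qquad \tau=\tau_r(P),\qquad K_P(t)=\sum_i\min(d_i,t)=\min_{j\ge0}\big(jt+\tau_j(P)\big) \; .$$
By the Eckart-Young-Mirsky Theorem, $\tau_j$ is the nuclear norm distance to the matrices of rank at most $j$. Hence $K_{A+B}\le K_A+\|B\|_*$. Also $K_{A+B}=K_A+K_B$ if $A$ and $B$ have orthogonal row spaces and orthogonal column spaces.

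\begin{lemma}\label{lem:area}
We have $\opt(P)=2\int_0^\infty(K_P(t)-rt)_+\,dt$ and $\tau^2/r\le\opt(P)\le\|P\|_*^2/r$. If $\tau>0$ and $K_R\le K_P+e$ for a constant $e\ge0$, then $\opt(R)\le(1+e/\tau)^2\,\opt(P)$.
\end{lemma}

\begin{proof}
The function $g(t)=K_P(t)-rt$ is concave, vanishes at $0$, and has maximum $g(d_{r+1})=\tau$. If $\tau=0$, both sides of the formula vanish. Otherwise, by \cite{barnes},
$$\opt(P)=(r-k)c^2-\sum_{i>k}d_i^2 \; ,$$
where exactly $k<r$ singular values are at least $c$ and $\sum_{i>k}d_i=(r-k)c$. Thus $g(c)=0$, and
$$2\int_0^cg=kc^2+\sum_{i>k}(2cd_i-d_i^2)-rc^2=\opt(P) \; .$$
The two bounds follow from $g(d_{r+1}+t)\ge\tau-rt$ and $g(t)\le\|P\|_*-rt$ for $t\ge0$. Finally, the convex set $\{(t,y):t\ge0,\ -e\le y\le g(t)\}$ has area $\int(g+e)_+\ge\opt(R)/2$. Contracting it toward the point $(d_{r+1},\tau)$ by the ratio $\tau/(\tau+e)$ maps it into $\{0\le y\le g(t)\}$, which has area $\opt(P)/2$.
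\end{proof}

The construction of $R$ has four positive integer parameters $h,m,\nu,\ell$, with $h\ge\max(2r,4\nu)$.

\paragraph{Removing the large components.}
Let $\Omega$ be an $n\times2h$ Gaussian matrix, $\cL_1=\range(P\Omega)$, and $Y_1=(I-\Pi_{\cL_1})P$. By \cite[Theorem 9.1]{hmt},
$$\|Y_1\|^2\le\|\Sigma\|^2+\|\Sigma\Omega_2\Omega_1^\dagger\|^2 \; ,$$
where $\Sigma=\mathsf{diag}(d_{h+1},d_{h+2},\ldots)$, the matrices $\Omega_1,\Omega_2$ are independent and Gaussian, and $\Omega_1$ is $h\times2h$. We use two standard estimates \cite{hmt,chen}: $\E\|\Omega_1^\dagger\|^2\lesssim1/h$, and
\begin{equation}\label{eq:gaussnorm}
\E\|B\Omega'\|^2\lesssim\|B\|_F^2+h\|B\|^2
\end{equation}
for fixed $B$ and Gaussian $\Omega'$ with at most $2h$ columns. Since $\|\Sigma\|\le2\tau/h$ and $\|\Sigma\|_F^2\le2\tau^2/h$, they give $\E\|Y_1\|^2\lesssim\tau^2/h^2$. With $T=\tau+h\|Y_1\|$, we therefore have
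\begin{equation}\label{eq:T}
\E[T^2]\lesssim\tau^2,\qquad\|Y_1\|\le T/h,\qquad\|Y_1\|_*\le\tau+r\|Y_1\|\le T \; .
\end{equation}

To use the additivity of $K$, we need the removed part to be orthogonal to the remainder on both sides. Put $\cR_1=\cL_1$, $\cL_{j+1}=\cL_j+P\cR_j$ and $\cR_{j+1}=\cR_j+P^*\cL_j$. Each space grows by at most $2h$ dimensions per step, and $P$ is block tridiagonal with respect to the orthogonal increments. For each $j$,
\begin{equation}\label{eq:cut}
P=P_0+Y+E,\qquad P_0=\Pi_{\cL_j}P\Pi_{\cR_j},\qquad Y=\Pi_{\cL_j^\perp}P\Pi_{\cR_j^\perp} \; ,
\end{equation}
where $E$ consists of the blocks $(j+1,j)$ and $(j,j+1)$. For $j\ge2$ these are blocks of $Y_1$. The nuclear norms of the blocks along any one diagonal of $Y_1$ sum to at most $\|Y_1\|_*$. So the $j\in\{2,\ldots,m+1\}$ that minimizes $\|E\|_*$ gives $\|E\|_*\le2T/m$, and we fix this $j$.

Finding $j$, $P_0$ and $E$ takes $O(hm)$ products, after which a product with $Y$ or $Y^*$ costs one more. We have $\|Y\|\le T/h$, $\|Y\|_*\le T$ and $\|Y\|_F^2\le T^2/h$. If $P$ is semidefinite, then $\cL_j=\cR_j$ and $Y$ is semidefinite too.

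\paragraph{Factoring the remainder.}
Let $f(x)$ be $|x|^{\gamma/2}$ or $\sgn(x)|x|^{\gamma/2}$. There is a real polynomial $f_\nu$ of degree at most $\nu$, with the same parity as $f$, such that
\begin{equation}\label{eq:jackson}
|f_\nu(x)-f(x)|\lesssim\min\big(\nu^{-\gamma/2},\ \nu^{-\gamma}|x|^{-\gamma/2}\big)\qquad\text{on }[-1,1] \; .
\end{equation}
To see this, convolve $F(\theta)=f(\cos\theta)$ with the Jackson kernel. This is an even, nonnegative trigonometric polynomial of degree at most $\nu$, with mass one and second moment $O(\nu^{-2})$. With $x=\cos\theta$, the difference $F(\theta+t)+F(\theta-t)-2F(\theta)$ is always $O(|t|^{\gamma/2})$, and is $O(t^2|x|^{\gamma/2-2})$ when $|t|\le|x|/2$. It is therefore also $O(|t|^\gamma|x|^{-\gamma/2})$ for all $t$, and integrating gives \eqref{eq:jackson}.

We scale these polynomials by $s=4\|Y\Omega'\|/\sqrt h$, where $\Omega'$ is a new $n\times h$ Gaussian matrix. Almost surely $s=0$ only if $Y=0$, and in that case we take $R=P_0+E=P$. Otherwise let $Y=\sum_{i=1}^n\sigma_iu_iv_i^*$ be a singular value decomposition, with $u_i=v_i$ if $\gamma=2$, and define
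\begin{equation}\label{eq:AB}
A=\sum_ia_iu_iv_i^*,\qquad B=\sum_ib_iv_iv_i^*,\qquad \Delta=Y-AB \; .
\end{equation}
Here $a_i$ and $b_i$ both have the form $\sqrt s\,f_\nu((\sigma_i/s)^{1/\gamma})$. For $\gamma=2$ both use the even polynomial. For $\gamma=1$, $a_i$ uses the odd polynomial and $b_i$ the even one. Because of these parities, $A$ and $B$ can be applied to a vector with at most $\nu$ products, and the decomposition is never computed.

Let $\eta$ be the largest of the errors $|a_i^2-\sigma_i|$, $|b_i^2-\sigma_i|$ and $|a_ib_i-\sigma_i|$. If $\sigma_i\le s$, these are $O(s\nu^{-\gamma})$ by \eqref{eq:jackson}. If $\sigma_i>s$, we use Chebyshev's bound $|f_\nu(x)|\lesssim(2x)^\nu$ for $x>1$. Together,
$$\eta\lesssim s\nu^{-\gamma}+\|Y\|\,(2\|Y\|/s)^{2\nu-1} \; .$$
Condition on $\Omega$. By \eqref{eq:gaussnorm}, $\E[s^2]\lesssim T^2/h^2$. Also $(2\|Y\|/s)^2\le h/(4\chi)$, where $\chi=\|v_1^*\Omega'\|^2$ has the Gamma distribution of shape $h$. Since $2\nu-1\le h/2$, we have $\E[\chi^{1-2\nu}]\le(2/h)^{2\nu-1}$. So the second term has second moment at most $2^{1-2\nu}\|Y\|^2$. Averaging over $\Omega$ with \eqref{eq:T},
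\begin{equation}\label{eq:eta}
\E[\eta^2]\lesssim\tau^2/(h\nu^\gamma)^2 \; .
\end{equation}

Finally, draw an $n\times\ell$ Gaussian matrix $G$ with entries of variance $1/\ell$, and set
\begin{equation}\label{eq:R}
R=P_0+E+\Pi_{\cL_j^\perp}\big(AGG^*B+\Delta GG^*\big)\Pi_{\cR_j^\perp} \; .
\end{equation}
Since $\E[GG^*]=I$, the mean of $R$ over $G$ is exactly $P$, however poor the earlier random choices were. The whole procedure is collected in Algorithm \ref{alg}.

\begin{algorithm}
\caption{Unbiased Low-Rank Approximation from Matrix-Vector Products}
\label{alg}
\begin{algorithmic}[1]
\State {\bf given} products with $P$ and $P^*$, rank constraint $r$, parameters $h,m,\nu,\ell$
\State $\cL_1,\cR_1\leftarrow\range(P\Omega)$ for an $n\times2h$ Gaussian $\Omega$
\For{$j=1,\ldots,m+1$}
\State $\cL_{j+1}\leftarrow\cL_j+P\cR_j$, \quad $\cR_{j+1}\leftarrow\cR_j+P^*\cL_j$
\EndFor
\State split $P=P_0+Y+E$ as in \eqref{eq:cut}, choosing $j\in\{2,\ldots,m+1\}$ to minimize $\|E\|_*$
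\State $s\leftarrow4\|Y\Omega'\|/\sqrt h$ for an $n\times h$ Gaussian $\Omega'$
\If{$s=0$}
\State $R\leftarrow P_0+E$
\Else
\State draw $G$, compute $AG$, $BG$ and $\Delta G$, and form $R$ as in \eqref{eq:R}
\EndIf
\State {\bf return} the minimum-distortion unbiased rank-$r$ sample $Q$ of $R$ from \cite{barnes}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Algorithm \ref{alg} makes $O(hm+\ell\nu)$ products and is $\rho$-optimal for
$$\rho=(1+C\xi)^2\Big(1+\frac{Cr}{\ell}\Big),\qquad\xi=\frac1m+\frac{n}{h\nu^\gamma}+\frac1{\sqrt{h\ell}} \; .$$
\end{proposition}

\begin{proof}
If $\tau=0$, then $Y_1=0$ and $Q=R=P$ almost surely. So assume $\tau>0$. For fixed matrices $M_1,M_2$, the Gaussian fourth moment formula gives $\E\|M_1(GG^*-I)M_2\|_F^2=\|M_1\|_F^2\|M_2\|_F^2/\ell$. Both $\|A\|_F^2$ and $\|B\|_F^2$ are at most $T+n\eta$, and $\|\Delta\|_F^2\le n\eta^2$. By \eqref{eq:T}, \eqref{eq:eta} and Lemma \ref{lem:area},
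$$\E\|P-R\|_F^2\lesssim\frac{\E[(T+n\eta)^2]}{\ell}\lesssim\frac r\ell(1+\xi)^2\,\opt(P) \; .$$

For the second term of \eqref{eq:split} we use the inequality of Bhatia and Kittaneh \cite{bk}: the $i$th singular value of $M_1M_2^*$ is at most that of $\frac12(M_1^*M_1+M_2^*M_2)$. Take $M_1=AG$ and $M_2=BG$. The latter matrix is then $\frac12\sum_i(a_i^2+b_i^2)g_ig_i^*$, where $g_i=G^*v_i$. Deleting its first $p$ terms shows that, for every $p$,
$$\tau_p(AGG^*B)\le\sum_{i>p}(\sigma_i+\eta)\|g_i\|^2\le\tau_p(Y)+\eta\|G\|_F^2+Z,\qquad Z=\max_p\Big|\sum_{i>p}\sigma_i(\|g_i\|^2-1)\Big| \; .$$
The projections in \eqref{eq:R} do not increase singular values, and $\|\Delta GG^*\|_*\le\eta\|G\|_F^2$. Moreover $K_{P_0}+K_Y=K_{P-E}\le K_P+\|E\|_*$. It follows that $K_R\le K_P+e$ with
$$e=2\|E\|_*+2\eta\|G\|_F^2+Z \; .$$
Given $Y$, the variables $\|g_i\|^2$ are independent with mean $1$ and variance $1/\ell$. Doob's inequality then bounds the conditional mean of $Z^2$ by $4\|Y\|_F^2/\ell\le4T^2/(h\ell)$. Also $G$ is independent of $\eta$, and $\E\|G\|_F^4\le2n^2$. Hence $\E[e^2]\lesssim\xi^2\tau^2$, and Lemma \ref{lem:area} gives $\E[\opt(R)]\le(1+C\xi)^2\opt(P)$.
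\end{proof}

For Theorem \ref{thm:main}(i), take
$$\nu=\big\lceil(n/(\varepsilon r))^{1/(\gamma+1)}\big\rceil,\qquad h=4r\nu,\qquad m=\lceil1/\varepsilon\rceil,\qquad\ell=\lceil r/\varepsilon\rceil \; .$$
The cost is $O(r\nu/\varepsilon)=O(\varepsilon^{-1-1/(\gamma+1)}q_*)$. If $r\nu/\varepsilon\ge n$, we can afford to read all of $P$ and use \cite{barnes} directly. Otherwise $\nu^{\gamma+1}\ge n/(\varepsilon r)>\nu/\varepsilon^2$, so $\nu>1/\varepsilon$. Then each term of $\xi$ is at most $\varepsilon$ and $\rho=1+O(\varepsilon)$. Rescaling $\varepsilon$ finishes the proof.

For the upper bound in Theorem \ref{thm:tradeoff}, take $m=1$, $\nu=\lceil\sqrt{n/q}\,\rceil$, $h=\lfloor cq\rfloor$ and $\ell=\lfloor cq/\nu\rfloor$, with $c$ a small constant. The assumption on $q$ makes these parameters admissible, and we get $\xi=O(1)$ and $r/\ell\asymp r\sqrt n/q^{3/2}$.

\section{Matching Lower Bounds}\label{sec:lower}
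We will construct a matrix with an invariant subspace that carries a constant fraction of the nuclear norm, but whose eigenvalues are small. A near-optimal $Q$ must be correlated with this part of the matrix in about $r$ directions, and we show that such directions are expensive to find. The auxiliary letters of Section \ref{sec:upper} are now free for reuse.

We begin with the fact that half of a Haar unitary matrix does not come close to revealing an eigenvector. It matters later that the bound holds for arbitrarily short arcs. The operator $\Theta_\lambda$ in the proof is a form of the Liv\v{s}ic characteristic function, and the last step is a Kac--Rice count.

\begin{lemma}\label{lem:haar}
Let $U$ be a Haar unitary matrix of size $k\ge8$, with eigenvalues $e^{i\theta}$ and unit eigenvectors $e_\theta$ for $\theta\in S$. Suppose an adaptive algorithm makes at most $k/2$ products with $U$ or $U^*$. Let $\cF$ be the span of its queries to $U$ and its answers from $U^*$. Then for every arc $J$,
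$$\E\sum_{\theta\in S\cap J}\dist(e_\theta,\cF)^{-2}\lesssim k|J| \; .$$
\end{lemma}

\begin{proof}
Fix the random seed. We may assume that there are exactly $\lfloor k/2\rfloor$ queries, each a unit vector orthogonal to the current $\cF$ (for $U$) or the current $U\cF$ (for $U^*$). At each stage $U_0=U\Pi_\cF$ is known. By invariance of Haar measure, the restriction $U_1:\cF^\perp\to(U\cF)^\perp$ of $U$ is conditionally Haar. Let $m=\dim\cF^\perp\ge k/2$.

Suppose that $\cF$ contains no eigenvector of $U$, as is true initially. Then $U_0$ has no eigenvalue on the unit circle. For $|\lambda|=1$, define maps on $\cF^\perp$ by
$$L_\lambda=(I-\lambda U_0^*)^{-1}\big|_{\cF^\perp},\qquad\Theta_\lambda=\lambda\Pi_{(U\cF)^\perp}L_\lambda \; .$$
The space $\cE_\lambda=((U-\lambda)\cF)^\perp=\{x:\Pi_\cF x=\lambda U_0^*x\}$ contains every eigenvector with eigenvalue $\lambda$, and $L_\lambda$ is the inverse of $\Pi_{\cF^\perp}:\cE_\lambda\to\cF^\perp$. A vector $x=L_\lambda y$ has the orthogonal decomposition $x=y+\lambda U_0^*x$. Applying $U$ to it, and taking inner products of two such decompositions, gives
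\begin{equation}\label{eq:theta}
(U-\lambda)L_\lambda=U_1-\Theta_\lambda,\qquad\Theta_\lambda^*\Theta_\mu=I+(\bar\lambda\mu-1)L_\lambda^*L_\mu \; .
\end{equation}
In particular $\Theta_\lambda$ is unitary. Replacing $(U,\lambda,\cF)$ by $(U^*,\bar\lambda,U\cF)$ leaves $\cE_\lambda$ unchanged and replaces $L_\lambda$ by $\lambda L_\lambda\Theta_\lambda^*$, which has the same Frobenius norm. So to follow $\|L_\lambda\|_F$, it suffices to consider a query $v$ to $U$.

Such a query brings an eigenvector into $\cF$ only if $U_1v=\Theta_\lambda v$ for some $\lambda$. This asks a uniform point on a sphere of dimension $2m-1$ to lie on a given smooth curve. Our supposition therefore persists almost surely.

Now fix $\lambda$ and write $L=L_\lambda$. The vector $w=\Theta_\lambda^*U_1v$ is uniform on the unit sphere of $\cF^\perp$. Write $w=\alpha v+w'$ with $w'\perp v$, and put $\zeta=w'/(1-\alpha)$. By \eqref{eq:theta},
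$$\langle(U-\lambda)v,Ly\rangle=-\bar\lambda\langle Uv,(U-\lambda)Ly\rangle=-\bar\lambda\langle v-w,y\rangle \; .$$
So after the query, $L$ becomes the restriction of $L(I+v\zeta^*)$ to $\cF^\perp\cap v^\perp$. The change in $\|L\|_F^2$ is
$$(\|\zeta\|^2-1)\|Lv\|^2+2\,\mathrm{Re}\langle L^*Lv,\zeta\rangle \; .$$
Here $\|\zeta\|^2=(1-|\alpha|^2)/|1-\alpha|^2$ is a Poisson kernel. The phase of $\alpha$ is uniform and $|\alpha|^2$ has the $\mathrm{Beta}(1,m-1)$ distribution. Hence $\|\zeta\|^2$ has mean $1$ and variance $2\E[|\alpha|^2/(1-|\alpha|^2)]=2/(m-2)$. Given $\alpha$, the direction of $\zeta$ is uniform in $m-1$ complex dimensions. The change thus has conditional mean zero and variance $O(\|L\|_F^4/k)$. Initially $\|L\|_F^2=k$, so at the end
\begin{equation}\label{eq:L4}
\E\|L_\lambda\|_F^4\le k^2(1+C/k)^{k/2}\lesssim k^2 \; .
\end{equation}

Condition on the final transcript, and for $\lambda=e^{i\theta}$ let $Z_\theta=U_1^*\Theta_\lambda$. For each fixed $\theta$ this is a Haar unitary on $\cF^\perp$. By \eqref{eq:theta}, $\theta\in S$ exactly when $Z_\theta y=y$ for a unit vector $y$. In that case $e_\theta$ is parallel to $L_\lambda y$, and $\dist(e_\theta,\cF)^{-2}=\|L_\lambda y\|^2$. These eigenvalues are almost surely simple. Also by \eqref{eq:theta}, $Z_\theta^*\partial_\theta Z_\theta=iL_\lambda^*L_\lambda$, so the corresponding eigenangle of $Z_\theta$ crosses zero with speed $\|L_\lambda y\|^2$. Therefore, almost surely,
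$$\sum_{\theta\in S\cap J}\dist(e_\theta,\cF)^{-2}\le\liminf_{t\to0}\frac1{2t}\int_J\sum_y\|L_\lambda y\|^4\,d\theta \; ,$$
where the inner sum is over the unit eigenvectors $y$ of $Z_\theta$ with eigenangle in $(-t,t)$. There are $mt/\pi$ of these on average. Given the eigenangles, each is a uniform unit vector, so the mean of $\|L_\lambda y\|^4$ is at most $2\|L_\lambda\|_F^4/m^2$. By Fatou's lemma, the expectation in the statement is at most $(\pi m)^{-1}\int_J\E\|L_\lambda\|_F^4\,d\theta$. Now apply \eqref{eq:L4}.
\end{proof}

We next transfer this estimate to a much larger matrix. Consider a randomized procedure that makes products with a Hermitian input $D$, and let $\cV$ be the span of its queries. Call the procedure \emph{equivariant} if, for each unitary $W$, the law of $\cV$ on input $WDW^*$ is the law of $W\cV$ on input $D$.

\begin{proposition}\label{prop:hard}
There are absolute constants $c_0,n_0$ for which the following holds. Let $\gamma\in\{1,2\}$ and suppose
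\begin{equation}\label{eq:params}
n\ge n_0,\qquad k\ge n^{1/4},\qquad0<\delta\le\log^{-4}n,\qquad N:=k\delta^{-\gamma}\le c_0n \; .
\end{equation}
For every equivariant procedure making at most $k/8$ products, there are a Hermitian $H\in\C^{n\times n}$ and a spectral projection $\Psi$ of $H^2$ with these properties.
\begin{enumerate}
\item[(a)] The spectrum of $H$, counted with multiplicity, is symmetric about $0$, and $\rank(H)\le n/2$. The nonzero eigenvalues have modulus in $[\delta,2]$. For $t\ge\delta$, at most $C(k+N(\delta/t)^{5/2})$ of them have modulus at least $t$.
\item[(b)] We have $\rank(\Psi)\asymp N$, and the eigenvalues of $H$ on $\range(\Psi)$ have modulus in $[\delta,2\delta]$.
\item[(c)] On input $H^\gamma$, the span $\cV$ of the queries satisfies $\E[\tr(\Psi\,\Pi_{H^2\cV})]\lesssim\delta k$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a random choice of $H$.} For $\theta\in(-\pi,\pi]$ put $a(\theta)=1-(1-\delta)e^{i\theta}$. Then $\delta\le|a(\theta)|\le\min(2,\delta+|\theta|)$ and $|a(\theta)|\gtrsim|\theta|$. Set
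$$M=\delta^{-\gamma-1},\qquad\theta_0=1/\log n,\qquad J=[-\theta_0,\theta_0],\qquad w(\theta)=C_0\log n+M\big(\delta/|a(\theta)|\big)^{7/2} \; ,$$
with $C_0$ a large constant. Note that $N=M\delta k$. Let $U$ and $S$ be as in Lemma \ref{lem:haar}. The \emph{decoys} are the points of an independent Poisson process on $J$ with intensity $kw(\theta)\,d\theta$. Let $X$ be the union of $S$ and the decoys, and define
$$H=\begin{bmatrix}0&I-(1-\delta)U\\I-(1-\delta)U^*&0\end{bmatrix}\oplus\bigoplus_{\theta\in X\setminus S}\begin{bmatrix}0&a(\theta)\\\overline{a(\theta)}&0\end{bmatrix}\oplus0 \; ,$$
padded to size $n$. If there are too many decoys to fit, we do not run the procedure and put $\cV=0$.

Using the basis $(e_\theta)$ in both copies of $\C^k$ turns $H$ into a matrix $H_X$ that depends only on $X$. It has one $2\times2$ block for each $\theta\in X$, and the square of that block is $|a(\theta)|^2I$. We write $\cV$ in these coordinates. By equivariance, its law given $U$ and the decoys is its law on input $H_X^\gamma$. In particular, \emph{$\cV$ and $S$ are independent given $X$}.

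For $t\ge\delta$, the expected number of decoys with $|a|\ge t$ is $O(k+N(\delta/t)^{5/2})$. By Poisson tail bounds at $t=\delta,2\delta,4\delta,\ldots$, with probability $1-O(n^{-2})$ we have
\begin{equation}\label{eq:count}
\#\{\theta\in X:|a(\theta)|\ge t\}\lesssim k+N(\delta/t)^{5/2}\qquad\text{for all }t\ge\delta \; .
\end{equation}
This implies $|X|\lesssim N$, and it implies (a) if $c_0$ is small.

\emph{Step 2: the decoys hide $S$.} Let $p_\theta=\Pr[\theta\in S\mid X]$. We claim that
\begin{equation}\label{eq:neg}
\Pr[\theta,\theta'\in S\mid X]\le p_\theta p_{\theta'}\qquad\text{for }\theta\ne\theta' \; ,
\end{equation}
and that with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:hide}
p_\theta\lesssim\frac{|a(\theta)|^4}{M\delta^4}\qquad\text{for all }\theta\in X \; .
\end{equation}
By Weyl's formula, the density of $S$ is proportional to the squared modulus of its Vandermonde determinant $\Delta(S)$. Given $X$, the set $S$ therefore contains $X\setminus J$, and has probability proportional to $|\Delta(S)|^2/\prod_{\theta\in S\cap J}w(\theta)$. Let $\mathcal P$ be the space of polynomials in $e^{i\theta}$ of degree less than $k$ that vanish on $X\setminus J$. Up to a factor depending only on $X$, $|\Delta(S)|$ is the modulus of the determinant of a basis of $\mathcal P$ evaluated on $S\cap J$. So $S\cap J$ is the determinantal process whose kernel is the projection onto $\{f/\sqrt w:f\in\mathcal P\}\subset\C^{X\cap J}$. Its inclusion probabilities are the principal minors of this projection \cite{hkpv}. This gives \eqref{eq:neg}, and for $\theta\in X\cap J$ it gives
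\begin{equation}\label{eq:leverage}
p_\theta=\frac1{w(\theta)}\sup\big\{|f(\theta)|^2:f\in\mathcal P,\ \|f\|_X\le1\big\},\qquad\|f\|_X^2=\sum_{t\in X\cap J}\frac{|f(t)|^2}{w(t)} \; .
\end{equation}

We bound this supremum on the intersection of two events. First, cut $J$ into arcs of a common length $b\in[\frac1{20k},\frac1{10k}]$. In each arc the sum of $1/w$ over the decoys has mean $kb$, and its terms are at most $1/(C_0\log n)$. For large $C_0$, the Chernoff bound shows that all these sums are at least $kb/2$ with probability $1-O(n^{-2})$.

Second, label the points of $S$ in random order and let $l_1,\ldots,l_k$ be their Lagrange polynomials. The value $|l_i(t)|^2$ is the factor by which $|\Delta(S)|^2$ changes when the $i$th point is moved to $t$. Weyl's formula thus gives $\E[\frac1{2\pi}\int|l_i|^2]=1$. So $\sum_i\frac1{2\pi}\int|l_i|^2\le n^2k$ with probability at least $1-n^{-2}$. On this event, Cauchy--Schwarz shows that every $f\in\mathcal P$ with $\|f\|_X\le1$ satisfies
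$$\sup|f|^2\le\frac k{2\pi}\int|f|^2\le n^2k^2\sum_{t\in S}|f(t)|^2\le n^2k^2\max w\le n^7 \; .$$

Take such an $f$ and a point $|\theta|\le\theta_0/2$, and let $g(t)=f(t)\big((1+e^{i(t-\theta)})/2\big)^k$. This polynomial has degree less than $2k$, with $g(\theta)=f(\theta)$ and $|g|\le|f|$. Outside $J$ we have $|g|^2\le n^7e^{-k\theta_0^2/16}\le1/(2\pi k)$. For each of the small arcs $J'$ and each $t\in J'$,
$$\int_{J'}|g|^2\le2b|g(t)|^2+2b^2\int_{J'}|g'|^2 \; .$$
Average this over the decoys $t\in J'$ with weights $1/w(t)$, sum over the arcs, and add the integral outside $J$. Since $\int|g'|^2\le4k^2\int|g|^2$ over the whole circle, we get
$$\int|g|^2\le\frac5k+8b^2k^2\int|g|^2 \; .$$
Hence $\int|g|^2\le6/k$, and $|f(\theta)|^2\le\frac{2k}{2\pi}\int|g|^2\le2$. By \eqref{eq:leverage}, $p_\theta\le2/w(\theta)$, which implies \eqref{eq:hide} for $|\theta|\le\theta_0/2$. For the other $\theta$ we have $|a(\theta)|^4\gtrsim\theta_0^4\ge\delta\ge M\delta^4$, so \eqref{eq:hide} follows from $p_\theta\le1$.

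\emph{Step 3: the projection $\Psi$.} Call $\theta\in X$ \emph{low} if $|\theta|\le\delta$. The sum of $p_\theta$ over the low points has mean $\delta k/\pi$ and is always at most $k$. When \eqref{eq:count} and \eqref{eq:hide} hold, it is $O(N/M)=O(\delta k)$. They fail with probability $O(n^{-2})=o(\delta)$. So with probability bounded below by an absolute constant, both hold and the sum is at least $\delta k/10$. Call such an $X$ \emph{good}.

A good $X$ has $O(N)$ low points, each with $p_\theta\lesssim1/M$, and these probabilities sum to at least $N/(10M)$. Hence, for a small constant $c_1$, the number of low points with $p_\theta\ge c_1/M$ is of order $N$. Let $\Psi$ project onto their blocks. The values $|a(\theta)|$ are almost surely distinct, so $\Psi$ is a spectral projection of $H_X^2$, and (b) holds.

\emph{Step 4: the decoys inherit Lemma \ref{lem:haar}.} Each $v\in\cV$ has two coordinates in each block, and so defines two vectors in $\C^X$. Let $\cW$ be the span of all these vectors. For weights $\omega\in[0,\infty)^X$ put
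$$\Gamma_\theta(\omega)=\sup_{x\in\cW}\frac{|x_\theta|^2}{\sum_{t\ne\theta}\omega_t|x_t|^2}\in[0,\infty] \; ,$$
with $0/0=0$. This function is convex, nonincreasing, and homogeneous of degree $-1$ in $\omega$.

Suppose $X$ is good and $\theta$ is one of the points chosen for $\Psi$. A diagonal entry of the projection onto a subspace is the largest squared coordinate of a unit vector in that subspace. So by \eqref{eq:hide}, each of the two diagonal entries of $\Pi_{H_X^2\cV}$ in block $\theta$ is at most
$$|a(\theta)|^4\,\Gamma_\theta(|a|^4)\lesssim\Gamma_\theta(p)/M\lesssim p_\theta\,\Gamma_\theta(p) \; .$$
Now condition on $X$, on $\cV$, and on the event $\theta\in S$. By \eqref{eq:neg} and the independence in Step 1, the indicator vector $\mathbf 1_S$ has mean at most $p$ away from $\theta$. Jensen's inequality gives $\Gamma_\theta(p)\le\E[\Gamma_\theta(\mathbf 1_S)\mid X,\cV,\theta\in S]$. Summing over $\theta$,
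\begin{equation}\label{eq:transfer}
\E\big[\tr(\Psi\,\Pi_{H_X^2\cV});\ X\text{ good}\big]\lesssim\E\sum_{\theta\in S,\ |\theta|\le\delta}\Gamma_\theta(\mathbf 1_S) \; .
\end{equation}

To bound the right side, condition on the decoys instead. A product with $H^\gamma$ can then be simulated by applying both $U$ and $U^*$ to both $\C^k$-components of the query. The simulation makes at most $k/2$ products, and its space $\cF$ contains $\sum_{t\in S}x_te_t$ for every $x\in\cW$. Dividing this vector by $x_\theta$ shows that $\Gamma_\theta(\mathbf 1_S)\le\dist(e_\theta,\cF)^{-2}$. By Lemma \ref{lem:haar}, \eqref{eq:transfer} is $O(\delta k)$. Since $X$ is good with constant probability, $H_X$ satisfies (c) for some good $X$.
\end{proof}

\paragraph{What unbiasedness requires.}
Fix a $\rho$-optimal sampler, parameters satisfying \eqref{eq:params} with $r\le k$, and an integer $q\le k/8$. Given a Hermitian $D$ in its class, we run the sampler on $ODO^*$ for a Haar unitary $O$. As in Krylov simulation arguments \cite{chewi}, we reveal $O$ only as it is needed.

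Let $G$ be an $n\times k$ Gaussian matrix with entries of variance $1/n$. Let $\cK$, initially zero, be the subspace on which $O$ has been defined. If the $t$th query $x$ has a nonzero component orthogonal to $O\cK$, declare the preimage of its direction to be the direction of $\Pi_{\cK^\perp}g_t$, where $g_t$ is column $t$ of $G$. Then query $D$ at $v=O^*x$. If $Dv$ has a nonzero component orthogonal to the enlarged $\cK$, send its direction to a uniform unit vector orthogonal to $O\cK$. Return $ODv$ to the sampler.

Stop the simulation after $q$ products or when the sampler halts. Completing $O$ by a Haar isometry on $\cK^\perp$ makes it Haar and independent of the sampler's seed, because each step used the correct conditional law. The simulation is equivariant, as is seen by replacing $(D,G,O)$ with $(WDW^*,WG,OW^*)$. If $\cV_0$ is the span of its queries, then
\begin{equation}\label{eq:K}
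\cV_0\subset\cK\subset\range(G)+D\cV_0,\qquad\dim\cK\le2q \; .
\end{equation}
If the sampler has halted with output $Q$, put $Q_\cK=\Pi_\cK O^*QO\Pi_\cK$ and $\cU=\range(Q_\cK)+\range(Q_\cK^*)$. This is a subspace of $\cK$ of dimension at most $2r$.

Now let $D=H^\gamma$ for a fixed $H$ satisfying (a), and let $\Pi_0$ project onto its kernel. Integrating the count in (a) gives $\|D\|_*\lesssim k+N\delta^\gamma\lesssim k$, and so also $\|D\|_F^2\lesssim k$. By Lemma \ref{lem:area},
\begin{equation}\label{eq:Qnorm}
\E\|Q\|_F^2\le\|D\|_F^2+\rho\,\opt(D)\lesssim\rho k^2/r,\qquad\E\|Q\|_*^2\le r\,\E\|Q\|_F^2\lesssim\rho k^2 \; .
\end{equation}
For any fixed Hermitian $A$, Bernstein's inequality and a net of the unit sphere of $\C^k$ \cite{vershynin} show that
\begin{equation}\label{eq:conc}
\Big\|G^*AG-\frac{\tr A}nI\Big\|\lesssim\frac{\sqrt k\,\|A\|_F+k\|A\|}n
\end{equation}
with probability at least $1-e^{-k}$. Let $\cG$ be the event that the sampler halts within $q$ products and that \eqref{eq:conc} holds for each of the at most six matrices $A$ used below. The choices $A=I$ and $A=\Pi_0$ give
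\begin{equation}\label{eq:kernel}
\|Gc\|\asymp\|\Pi_0Gc\|\asymp\|c\|\qquad\text{for all }c\in\C^k \; .
\end{equation}

Suppose $\Phi$ is a fixed Hermitian matrix with $\tr\,\Phi=0$, $\|\Phi\|\le1$ and $\tr(\Phi D)\gtrsim k$. Unbiasedness says that $\tr(\Phi D)=\E[\tr(\Phi O^*QO)]$. On $\cG$, the average of $O^*QO$ over the completion of $O$ is $Q_\cK+\alpha\Pi_{\cK^\perp}$, where $|\alpha|\lesssim\|Q\|_*/n$. Also $|\tr(\Phi\Pi_{\cK^\perp})|=|\tr(\Phi\Pi_\cK)|\le2q$. Therefore
$$k\lesssim\E\big[\|Q\|_F\|\Pi_\cU\Phi\Pi_\cU\|_F;\ \cG\big]+\frac kn\E\|Q\|_*+\E\big[\|Q\|_*;\ \cG^c\big] \; .$$
Let $\beta$ be the probability that the sampler makes more than $q$ products on $ODO^*$. By Cauchy--Schwarz, \eqref{eq:Qnorm}, and $e^{-k}\le k/n$,
\begin{equation}\label{eq:master}
\frac1\rho\lesssim\frac1r\,\E\big[\|\Pi_\cU\Phi\Pi_\cU\|_F^2;\ \cG\big]+\frac kn+\beta \; .
\end{equation}

\paragraph{Semidefinite matrices.}
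Let $\max(r,n^{1/4})\le q\le n/\log^9n$, and take $\gamma=2$, $k=8q$ and $\delta=\sqrt{k/(c_0n)}$. Then \eqref{eq:params} holds for large $n$. Apply Proposition \ref{prop:hard} to the simulation, so that $D=H^2$ and $\cV=\cV_0$. Let
$$\Phi=\Psi-\frac{\rank(\Psi)}{\rank(\Pi_0)}\Pi_0 \; .$$
This is traceless, has norm one, and satisfies $\tr(\Phi D)\ge\delta^2\rank(\Psi)\gtrsim k$. By \eqref{eq:conc} with $A=\Phi$, on $\cG$ we have $\|G^*\Phi G\|\lesssim\sqrt{k/n}$.

By \eqref{eq:K}, each $u\in\cU$ can be written as $Gc+y$ with $y\in D\cV$. Since $\Pi_0u=\Pi_0Gc$, \eqref{eq:kernel} shows that $c$ and $y$ are unique, linear in $u$, and of norm $O(\|u\|)$. Thus $\Pi_\cU=GT_1+\Pi_{D\cV}T_2$ for matrices $T_1,T_2$ of norm $O(1)$ and rank at most $2r$. Expand $\Pi_\cU\Phi\Pi_\cU$ and use $\Phi\Pi_{D\cV}=\Psi\Pi_{D\cV}$. This gives
$$\|\Pi_\cU\Phi\Pi_\cU\|_F^2\lesssim r\|G^*\Phi G\|^2+\|\Psi\Pi_{D\cV}\|_F^2\lesssim rk/n+\tr(\Psi\,\Pi_{H^2\cV}) \; .$$
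Insert this and property (c) into \eqref{eq:master}. Since $k/n\le\delta\le\delta k/r$, we obtain
\begin{equation}\label{eq:psd}
\frac1\rho\lesssim\frac{q^{3/2}}{r\sqrt n}+\beta \; .
\end{equation}

If the sampler never makes more than $q$ products, then $\beta=0$. Together with $\rho\ge1$, this completes the proof of Theorem \ref{thm:tradeoff}. For Theorem \ref{thm:main}(ii), take $q=\lfloor c_2\rho^{-2/3}n^{1/3}r^{2/3}\rfloor$ with $c_2$ a small constant. This lies in the allowed range when $n\ge n_0(\rho)$, and \eqref{eq:psd} forces $\beta\gtrsim1/\rho$. So for some $O$, the expected number of products on $ODO^*$ is at least $q\beta\gtrsim\rho^{-5/3}n^{1/3}r^{2/3}$.

\paragraph{General matrices.}
Here $D=H$, and property (c) controls only $D^2\cV$. There is an additional term of first order in $D$, which we handle using the symmetry of the spectrum. Let $\kappa=c_3/\rho^2$ with $c_3$ a small constant, and take
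$$\gamma=1,\qquad k=\lceil\kappa\sqrt{nr}\,\rceil,\qquad\delta=\frac k{\kappa n},\qquad q=\lfloor k/16\rfloor \; .$$
For $n\ge n_0(\rho)$ and $r\le n/\log^{14}n$, condition \eqref{eq:params} holds and
$$N=\kappa n,\qquad\delta k\asymp\kappa r,\qquad r\le k,\qquad\delta\le\kappa^2 \; .$$
No implied constant below depends on $\kappa$.

Let $j\asymp\kappa/\delta$ be the largest odd integer not exceeding $k/(32r)$. Define an even polynomial $\psi$ of degree $j-1$ by $\psi(2\sin t)=\sin(jt)/(j\sin t)$. Then $\psi(0)=1$, and $|x\psi(x)|\le\min(|x|,2/j)$ on $[-2,2]$. Since $j\delta\lesssim\kappa$ is small, $\psi\ge1/2$ on $[-2\delta,2\delta]$. Put $B=D\psi(D)$.

Using \eqref{eq:K} twice, we can write each $u\in\cU$ as $Gc+DGc'+D^2v$ with $v\in\cV_0$. In each use, take the least-norm coefficients with respect to the columns of $G$ and the answers received. Then $c,c',v$ are linear in $u$ and are found equivariantly, with no further products. If the sampler has halted, extend the simulation by querying $D^iGc'$ for $0\le i<j$ and for $u$ in a basis of $\cU$. The extended procedure is equivariant and makes at most $q+2rj\le k/8$ products. Let $\cV$ be the span of all its queries. Since $x-x\psi(x)$ is $x^2$ times a polynomial of degree less than $j$,
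\begin{equation}\label{eq:three}
u=Gc+z+y,\qquad z=BGc',\qquad y\in D^2\cV \; .
\end{equation}

Apply Proposition \ref{prop:hard} to the extended procedure, and let $\Phi=\Psi\,\sgn(H)$. By (b), $\tr(\Phi D)\gtrsim N\delta=k$ and $\tr(\Psi B^2)\asymp N\delta^2$. By the symmetry in (a), $\Phi$ and $B\Phi B$ are traceless. We also have $k\|B\|^2\le4k/j^2\lesssim N\delta^2$, and the count in (a) gives $\tr(B^2)\lesssim N\delta^2+k/j^2\lesssim N\delta^2$. Now use \eqref{eq:conc} with $A=\Psi$, $B^2$, $\Psi B^2$ and $B\Phi B$. As $k/N=\delta$, on $\cG$ we get
$$\|\Psi G\|^2\lesssim\kappa,\qquad\|BGc'\|^2\asymp\|\Psi BGc'\|^2\asymp\kappa\delta^2\|c'\|^2,\qquad\|G^*B\Phi BG\|\lesssim\kappa\delta^{5/2} \; .$$
In particular, all $z,\tilde z\in\range(BG)$ satisfy
\begin{equation}\label{eq:z}
\|z\|\lesssim\|\Psi z\|,\qquad|\langle z,\Phi\tilde z\rangle|\lesssim\sqrt\delta\,\|z\|\|\tilde z\| \; .
\end{equation}

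Let $\Lambda=\tr(\Psi\,\Pi_{D^2\cV})$. The compression of $\Psi$ to $D^2\cV$ has at most $\Lambda/\sqrt\kappa$ eigenvalues above $\sqrt\kappa$. So there is a subspace $\cU_0\subset\cU$, of codimension at most $\Lambda/\sqrt\kappa$, on which \eqref{eq:three} satisfies $\|\Psi y\|\le\kappa^{1/4}\|y\|$. Let $u\in\cU_0$. As before, $\|c\|\lesssim\|u\|$ by \eqref{eq:kernel}. Then \eqref{eq:three} and \eqref{eq:z} give
$$\|z\|\lesssim\|u\|+\kappa^{1/4}\|y\|,\qquad\|y\|\lesssim\|u\|+\|z\| \; .$$
For small $\kappa$, it follows that $\|y\|,\|z\|\lesssim\|u\|$, and hence that $\|\Psi(u-z)\|\lesssim\kappa^{1/4}\|u\|$. Since $\Phi=\Psi\Phi\Psi$, \eqref{eq:z} now shows that the compression of $\Phi$ to $\cU_0$ has norm $O(\kappa^{1/4})$. Each remaining dimension of $\cU$ adds at most $2$ to the squared Frobenius norm, so
$$\|\Pi_\cU\Phi\Pi_\cU\|_F^2\lesssim r\sqrt\kappa+\Lambda/\sqrt\kappa \; .$$
By (c), $\E[\Lambda]\lesssim\kappa r$, and \eqref{eq:master} becomes $1/\rho\lesssim\sqrt\kappa+\beta$. For small $c_3$ this forces $\beta\gtrsim1/\rho$. On some input, the expected number of products is therefore at least $q\beta\gtrsim\rho^{-3}\sqrt{nr}$. This completes the proof of Theorem \ref{thm:main}.

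\begin{thebibliography}{99}

\bibitem{benzing} F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, and A. Steger, ``Optimal Kronecker-sum approximation of real time recurrent learning,'' in \emph{International Conference on Machine Learning}, 2019, pp. 604--613.

\bibitem{barnes} L. P. Barnes, S. Cameron, and B. Howard, ``On unbiased low-rank approximation with minimum distortion,'' arXiv:2505.09647, 2025.

\bibitem{bakong} K. Bakong, L. Massouli\'e, E. Oyallon, and K. Scaman, ``Unbiased approximate vector-Jacobian products for efficient backpropagation,'' arXiv:2602.14701, 2026.

\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Review}, vol. 53, no. 2, pp. 217--288, 2011.

\bibitem{zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, ``Matrix-vector complexity of low-rank approximation,'' arXiv:2609.35840, 2026.

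\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Conference on Learning Theory}, 2020.

\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.

\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, ``Query lower bounds for log-concave sampling,'' \emph{Journal of the ACM}, vol. 71, no. 4, 2024.

\bibitem{dwh} M. Derezi\'nski, M. K. Warmuth, and D. Hsu, ``Correcting the bias in least squares regression with volume-rescaled sampling,'' in \emph{International Conference on Artificial Intelligence and Statistics}, 2019.

\bibitem{atomo} H. Wang, S. Sievert, S. Liu, Z. Charles, D. Papailiopoulos, and S. Wright, ``Atomo: Communication-efficient learning via atomic sparsification,'' \emph{Advances in Neural Information Processing Systems}, vol. 31, 2018.

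\bibitem{liu} K. Liu, ``Unbiased low-rank approximation for repeated matrix-vector multiplication: Stability and optimal sampling,'' arXiv:2611.00787, 2026.

\bibitem{uoro} C. Tallec and Y. Ollivier, ``Unbiased online recurrent optimization,'' arXiv:1702.05043, 2017.

\bibitem{powersgd} T. Vogels, S. P. Karimireddy, and M. Jaggi, ``PowerSGD: Practical low-rank gradient compression for distributed optimization,'' \emph{Advances in Neural Information Processing Systems}, vol. 32, 2019.

\bibitem{epperly} E. N. Epperly, ``Make the most of what you have: Resource-efficient randomized algorithms for matrix computations,'' arXiv:2512.15929, 2025.

\bibitem{hutch} R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, ``Hutch++: Optimal stochastic trace estimation,'' in \emph{Symposium on Simplicity in Algorithms}, 2021.

\bibitem{bhattacharjee} R. Bhattacharjee, R. Jayaram, C. Musco, C. Musco, and A. Ray, ``Improved spectral density estimation via explicit and implicit deflation,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2025.

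\bibitem{chen} Z. Chen and J. J. Dongarra, ``Condition numbers of Gaussian random matrices,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol. 27, no. 3, pp. 603--620, 2005.

\bibitem{bk} R. Bhatia and F. Kittaneh, ``On the singular values of a product of operators,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol. 11, no. 2, pp. 272--277, 1990.

\bibitem{hkpv} J. B. Hough, M. Krishnapur, Y. Peres, and B. Vir\'ag, ``Determinantal processes and independence,'' \emph{Probability Surveys}, vol. 3, pp. 206--229, 2006.

\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
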